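# Convergence Rates for the Statistical Finite Element Method with Strongly Quasiconvex Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical finite element method (StatFEM) propagates a Gaussian load through a finite element model and conditions the result on sensor data. For linear problems its accuracy follows from the deterministic finite element error bound. We show that for nonconvex energies, where such a bound can fail, the Gaussian load supplies the missing stability. We consider global minimisers of spatially homogeneous, strongly quasiconvex energies of growth $p\ge2$ on a clamped Lipschitz polytope, under loads of Matérn type. Piecewise linear elements converge almost surely at an algebraic rate in $W^{1,p}$. The StatFEM prior, and the posterior for fixed data, converge at algebraic rates in every Wasserstein distance of finite order. The exponent is not explicit, but we assume neither a small load nor any regularity, uniqueness or nondegeneracy of the solution. For nonconvex semilinear problems with Lipschitz nonlinearity on convex domains, we prove that the optimal Wasserstein-$q$ rate over $L^2$ is $h^{2/q}$.

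## 1 Introduction

Equilibria of solids are commonly modelled as minimisers of an energy and computed by the finite element method (FEM). For uniformly convex energies the error is bounded by a power of the mesh width $h$. The energies of finite elasticity are not convex, and their minimisers need not be unique [22]. Vector-valued minimisers may also be singular [24]. The error estimates known to us therefore require either a small load or a smooth solution with an invertible linearisation.

The load on a real structure is itself uncertain. StatFEM [12] models it as a Gaussian process, takes the law of the finite element solution as a prior, and updates this prior with measurements. For linear elliptic problems, Papandreou, Cockayne, Girolami and Duncan [21] proved that the prior converges at the rate $h^2$ in Wasserstein-2 distance, as do linear functionals of the posterior. Their proof transfers the deterministic error bound to probability measures, and they left nonlinear problems open.

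StatFEM is already applied to hyperelastic structures [19], for which there is in general no deterministic bound to transfer. We show that, for a large class of nonconvex energies, none is needed. A Gaussian load makes the minimiser stable, and the method then converges at a rate which can fail for an individual load.

### 1.1 Related Work

Besides [21], an error analysis of the StatFEM posterior mean is given in [15], again for linear equations. The stability of posteriors in Wasserstein distance is studied in [23].

For strongly quasiconvex energies, discrete minimisers converge strongly along subsequences [10]. Convergence of discontinuous Galerkin schemes is proved in [13]. These compactness arguments give no rate. Rates are known near nonsingular solutions [5] and for polyconvex materials under small loads [7]. We know of no earlier rate for arbitrary loads without hypotheses on the solution.

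Our proof draws on three lines of work. The first is regularity theory, starting from the Caccioppoli inequality of Evans [9]. Kristensen and Mingione [18] showed that the singular set of a Lipschitz minimiser has less than full dimension. De Filippis, Kristensen, Mingione and Strong [8] recently removed the Lipschitz hypothesis. Our Lemma 3 belongs to this circle of ideas, and we claim no priority for its interior part. We prove it in full because we need it up to the boundary, with explicit dependence on the load.

The second is the localisation of quasiconvexity around a smooth map, as in Zhang [25] and in the Gårding inequality of Koumatos and Spirito [17]. We need a version around a possibly singular map.

The third is the principle that perturbations remove degeneracy. It appears in generic results for steady flows [11], in the uniqueness of maximisers of Gaussian processes [16], in smoothed analysis [2], and in Ota's bounds for near-maximisers [20]. Our Proposition 1 is of this kind. Its proof adapts the contact set argument of Alexandrov, Bakelman and Pucci (see [6]) to Gaussian measures.

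### 1.2 Contributions

All results concern global minimisers of the energies in Assumption 2, with a clamped boundary.

- For loads of Matérn type, we prove algebraic convergence in $W^{1,p}$ of the finite element solution, the StatFEM prior and the full posterior (Theorems 2 and 3). These are our main results.
- For any nondegenerate Gaussian load, we show that Céa's lemma holds almost surely on the event that the minimiser is $C^1$ up to the boundary (Theorem 4).
- For semilinear problems on convex domains, we obtain the Wasserstein-$q$ rate $h^{2/q}$ over $L^2$ and show that it is optimal (Theorem 5 and Proposition 2). In particular, the Wasserstein-2 rate $h^2$ of [21] can fall to $h$.
- We show that for a fixed load there may be no algebraic rate, even if the minimiser is unique and smooth (Proposition 3).

### 1.3 Structure of the Paper

Section 2 introduces the model, the prior and the posterior. Section 3 states the error bounds, Section 4 gives examples, and Section 5 concludes. The results of Sections 2 and 3 are proved in the supplementary material.

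### 1.4 Notation

Fix $d,n\ge1$, $p\ge2$ and a bounded domain $D\subset\mathbb R^d$. Let $H=L^2(D;\mathbb R^n)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $X=W^{1,p}_0(D;\mathbb R^n)$, with norm $\|v\|_X=\|\nabla v\|_{L^p}$. Functions on $D$ are extended by zero. For a matrix or vector $A$ with Euclidean norm $|A|$, and for a load $f\in H$, put
$$\Phi(A)=|A|^2+|A|^p,\qquad M=1+\|f\|.$$
The letters $c,C$ denote positive constants which may depend on the data in our assumptions, but not on the mesh or on the realisation of $f$. Subscripts indicate further dependence. We write $a\asymp b$ if $ca\le b\le Ca$.

### 1.5 Relevant Probability-Theoretic Concepts

For $1\le q<\infty$, the Wasserstein distance between probability measures on a separable Banach space $Y$ is
$$W_q^Y(\nu,\nu')=\inf\big(\mathbb E\|U-U'\|_Y^q\big)^{1/q},$$
where the infimum is over couplings $U\sim\nu$, $U'\sim\nu'$.

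Let $\gamma=\mathcal N(\bar f,K)$ be a Gaussian measure on $H$, and write $\|v\|_K=\langle Kv,v\rangle^{1/2}$. All moments of $\gamma$ are finite. For Borel $B\subset H$ and $v\in H$, the Cameron–Martin formula [3] reads
$$\gamma(B+Kv)=\int_B\exp\Big(-\langle g-\bar f,v\rangle-\tfrac12\|v\|_K^2\Big)\,\gamma(dg).\tag{1}$$

## 2 The Statistical Finite Element Method

### 2.1 The Finite Element Method

The displacement $u$ minimises over $X$ the energy
$$J_f(v)=J(v)-\langle f,v\rangle,\qquad J(v)=\int_D\Psi(\nabla v)\,dx+R(v).\tag{2}$$
Here $\Psi$ is the stored energy. The lower-order term $R$, such as a nonlinear foundation, may be zero. The finite element solution $u_h$ minimises $J_f$ over the space $V_h\subset X$ of continuous piecewise affine maps on a mesh of width $h$.

**Assumption 1** (domain and meshes). $D$ is a bounded Lipschitz polytope. The meshes are conforming, simplicial and uniformly shape regular, with $h\le1$. ♦

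Recall that $F:\mathbb R^{n\times d}\to\mathbb R$ is *quasiconvex* if $\int[F(A+\nabla\zeta)-F(A)]\,dx\ge0$ for every matrix $A$ and every $\zeta\in C_c^\infty(\mathbb R^d;\mathbb R^n)$. Convex functions of the minors, called *polyconvex*, are quasiconvex.

**Assumption 2** (energy). The function $\Psi\in C^2(\mathbb R^{n\times d})$ is bounded below and $\Psi(0)=0$. For some $\alpha,L>0$,
$$|D^2\Psi(A)|\le L(1+|A|)^{p-2}\quad\text{and}\quad\Psi-\alpha\Phi\text{ is quasiconvex.}$$
The functional $R:H\to[0,\infty)$ is differentiable, and its gradient $R':H\to H$ is $L$-Lipschitz. ♦

Quasiconvexity at $A=0$ gives $J(v)\ge\alpha\int\Phi(\nabla v)$. Moreover, $J$ is sequentially weakly lower semicontinuous on $X$ [1]. Hence exact and discrete minimisers exist for every $f\in H$. We write
$$\mathcal E(v)=J_f(v)-\min_XJ_f.$$

**Theorem 1** (Energy Error). *Under Assumptions 1 and 2, there is $s\in(0,1]$ such that, for every $f\in H$ and every mesh,*
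$$\mathcal E(u_h)\le CM^2h^{2s}.\qquad ♦$$

Without convexity, a small energy error does not imply that $u_h$ is close to $u$. For that step we use the randomness of the load.

### 2.2 The StatFEM Prior

**Assumption 3** (nondegenerate load). The load $f$ has law $\gamma=\mathcal N(\bar f,K)$ on $H$, with $K$ injective. ♦

**Proposition 1.** *Let Assumption 3 hold. Let $J:H\to[0,\infty]$ be any sequentially weakly lower semicontinuous functional with $J(0)<\infty$ and $J(v)\ge\mu\|v\|^2$ for some $\mu>0$. Then $J_f$ almost surely has a unique minimiser $u$, which is measurable in $f$. There is an integer-valued random variable $\Lambda\ge1$ such that, almost surely,*
$$\|v-u\|_K^2\le\Lambda\,\big(J_f(v)-J_f(u)\big)\quad\text{for all }v\in H,\tag{3}$$
*and, for $j=1,2,\dots$,*
$$\mathbb P(\Lambda>j)\le\frac8j\Big(J(0)+\frac{\mathbb E\|f\|^2}{\mu}\Big).\qquad ♦\tag{4}$$

The proposition applies to (2), extended by $+\infty$ outside $X$ or outside $V_h$. Thus $u$ and $u_h$ are well-defined random elements of $H$. They are also random elements of $X$, whose Borel sets are induced by those of $H$. Their laws are the *true prior* $\nu_\star$ and the *StatFEM prior* $\nu_h$. Neither need be Gaussian. From now on $\Lambda$ refers to the problem on $X$, so it does not depend on the mesh.

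For algebraic rates in $X$ we need a load of finite smoothness.

**Assumption 4** (load of Matérn type). There are $m\in\mathbb N$ and $c>0$ such that $\|v\|_K\ge c\|v\|_{H^{-m}(\mathbb R^d)}$ for all $v\in H$. ♦

By Plancherel's theorem, this holds if the components of $f$ are independent Matérn fields, of any smoothness, variance and length scale.

### 2.3 Posterior Updates

Let $Y$ be $X$ or $H$. We observe $\mathbf y=S(u)+\boldsymbol\xi$, with independent noise $\boldsymbol\xi\sim\mathcal N(0,\epsilon^2I)$ and $\epsilon>0$.

**Assumption 5** (observations). The map $S:Y\to\mathbb R^{n_s}$ is Lipschitz, and $S$, $\epsilon$ and $\mathbf y$ are fixed. ♦

For $Y=X$ this includes local averages of the displacement gradient and, if $p>d$, point values of the displacement. The true and StatFEM posteriors are
$$\tilde\nu_a(dv)\propto\exp\Big(-\frac{|\mathbf y-S(v)|^2}{2\epsilon^2}\Big)\,\nu_a(dv),\qquad a\in\{\star,h\}.$$

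## 3 Discretisation Error Analysis

Theorem 1 and (3) bound the error in the weak norm $\|\cdot\|_K$. Quasiconvexity controls oscillations at small scales, which this norm barely sees. Together they give a rate in $X$. Put
$$\beta=\frac{4s^2}{p\,(p+2s)\,(m+1+d/2)}.$$

**Theorem 2** (Pathwise Error Analysis). *Let Assumptions 1–4 hold. Almost surely, for every mesh and every $v\in V_h$ with $J_f(v)\le\min_{V_h}J_f+h^{2s}$,*
$$\|u-v\|_X\le C\Lambda^{1/p}Mh^\beta.$$
*In particular, this holds for $v=u_h$.* ♦

**Theorem 3** (Prior and Posterior Error Analysis). *Let Assumptions 1–5 hold with $Y=X$. For every $1\le q<\infty$ and every mesh,*
$$W_q^X(\nu_\star,\nu_h)+W_q^X(\tilde\nu_\star,\tilde\nu_h)\le C_qh^{\beta/q}.\qquad ♦$$

**Remark 1.** The same rate follows for every Lipschitz quantity of interest on $X$. When $p>d$, this includes the maximum displacement. ♦

If the minimiser happens to be regular, the classical rate is recovered. This does not require Assumption 4, so squared exponential covariances are allowed.

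**Theorem 4** (Quasi-optimality). *Let Assumptions 1–3 hold. For almost every $f$ for which $u\in C^1(\overline D)$, there is $C_f<\infty$ such that, on every mesh, every discrete minimiser satisfies*
$$\int_D\Phi(\nabla u-\nabla u_h)\le C_f\inf_{v\in V_h}\int_D\Phi(\nabla u-\nabla v).$$
*If also $u\in C^2(\overline D)$, then $\|u-u_h\|_{H^1}\le C_fh$.* ♦

For semilinear problems we can determine the optimal Wasserstein rate.

**Theorem 5** (Semilinear Problems). *Let Assumptions 1–3 and 5 hold with $Y=H$. Suppose that $D$ is convex, $p=2$ and $\Psi(A)=\frac12|A|^2$. For every $1\le q<\infty$ and every mesh,*
$$\mathbb E\|u-u_h\|\le Ch^2,\qquad W_q^H(\nu_\star,\nu_h)+W_q^H(\tilde\nu_\star,\tilde\nu_h)\le C_qh^{2/q}.\qquad ♦$$

## 4 Examples

### 4.1 A Three-dimensional Hyperelastic Material

Let $d=n=3$, $p=6$ and $R=0$. For $a_1,a_2,a_3>0$ and $a_4\in\mathbb R$, consider the frame-indifferent energy
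$$w(F)=a_1\Phi(F)+a_2|\operatorname{cof}F|^2+a_3(\det F-a_4)^2,\qquad\Psi(A)=w(I+A)-w(I).$$
This is a polynomial of degree six. For small $\alpha$ the function $a_1\Phi(I+A)-\alpha\Phi(A)$ is convex, so $\Psi-\alpha\Phi$ is polyconvex. Theorems 2 and 3 therefore apply, with point sensors and Matérn loads of any size.

The functional $J$ is not convex when $a_3/a_1$ is large. Indeed,
$$t^{-6}J(tv)\to\int_Da_1|\nabla v|^6+a_3(\det\nabla v)^2\quad\text{as }t\to\infty,$$
and $v=(v_1,v_2,v_3)$ is the midpoint of $2(v_1,v_2,0)$ and $2(0,0,v_3)$, whose Jacobians vanish.

### 4.2 A Multistable String

Take $D=(0,1)$, $n=1$, $p=2$, uniform meshes, and
$$J(v)=\tfrac12\|v'\|^2+\psi\Big(\int_0^1v\Big),\qquad\bar f(x)=1-5x(1-x).\tag{5}$$
Assumption 2 holds if $\psi\ge0$ has bounded second derivative.

Let $\omega(x)=x(1-x)/2$, and let $\omega_h$ be its nodal interpolant. Then $\int v=\langle\omega',v'\rangle$ on $X$, and $\int v=\langle\omega_h',v'\rangle$ on $V_h$. Also $\|\omega'\|^2=1/12$ and $\|\omega_h'\|^2=(1-h^2)/12$. Minimising first with $\int v$ fixed, we find that $y_\star=\int u$ and $y_h=\int u_h$ minimise, respectively,
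$$\psi(y)+6\big(y-\langle f,\omega\rangle\big)^2\quad\text{and}\quad\psi(y)+\frac6{1-h^2}\big(y-\langle f,\omega_h\rangle\big)^2.\tag{6}$$
Direct integration gives $\langle\bar f,\omega\rangle=0$ and $\int\bar f=1/6$. The function $\omega-\omega_h$ is nonnegative and has integral $h^3/12$ on each element. Hence
$$\langle\bar f,\omega_h\rangle=-h^2/72+O(h^3).\tag{7}$$

**Proposition 2.** *In (5), let $\psi(y)=20(1+\cos y)$. For every injective covariance $K$ there is $c>0$ such that $W_q^H(\nu_\star,\nu_h)\ge(ch^2)^{1/q}$ for all $1\le q<\infty$ and all small $h$.* ♦

*Proof.* For $h\le1/2$, both functions in (6) have negative second derivative on $[-\frac12,\frac12]$. So $|y_\star|,|y_h|>\frac12$. Comparing $y$ with $-y$ shows that $y_\star$ and $y_h$ almost surely have the signs of $\langle f,\omega\rangle$ and $\langle f,\omega_h\rangle$.

Thus $\mathbb P(y_\star>0)=\frac12$. By (7) and $\|\omega_h\|_K\to\|\omega\|_K>0$, we have $\mathbb P(y_h>0)\le\frac12-ch^2$. In any coupling $(U,U')$ of the priors, it follows that $\|U-U'\|\ge|\int(U-U')|\ge1$ with probability at least $ch^2$. ∎

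### 4.3 A Deterministic Load

**Proposition 3.** *In (5), let $\psi\ge0$ be smooth, compactly supported and equal to $6-6y^2+e^{-1/y^2}$ on $[-1,1]$. For the load $f=\bar f$, the minimiser $u$ is unique and is a polynomial. Nevertheless, $\|u-u_h\|\ge1/\log(1/h)$ for all small $h$.* ♦

*Proof.* The first function in (6) has the unique minimiser $y_\star=0$, so $-u''=\bar f$. On $[-1,1]$, the second equals a constant plus
$$e^{-1/y^2}+\frac{6h^2}{1-h^2}\,y^2+b_hy,\qquad b_h=h^2/6+O(h^3).$$
Put $\tau=1/\log(1/h)$. This expression is at least $-b_h\tau$ for $|y|\le\tau$, and it equals $-(2+o(1))b_h\tau$ at $y=-2\tau$. Hence $|y_h|>\tau$. ∎

## 5 Conclusion

For strongly quasiconvex energies and loads of Matérn type, StatFEM converges at an algebraic rate with no hypothesis on the solution. The randomness introduced to describe model error is what makes this possible, as Proposition 3 shows. Proposition 2 shows the price of nonconvexity: with small probability the discrete model selects the wrong energy well, and this event determines the Wasserstein error for $q>1$.

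Several limitations remain. The exponent $s$ comes from a compactness argument, and we do not claim that $\beta$ is optimal. The posterior constants depend on the observations. Polynomial growth excludes energies which blow up as $\det F\to0$. Finally, we do not address local minimisers, or the cost of finding an approximate global minimiser in $V_h$.

# Supplementary Material

## S1 Proof of Proposition 1

For $\lambda>0$, let $\mathcal A_\lambda$ be the set of loads $f$ for which some $u$ satisfies
$$J_f(v)\ge J_f(u)+\tfrac\lambda2\|v-u\|_K^2\quad\text{for all }v\in H.\tag{S1}$$
Since $K$ is injective, such a $u$ is the unique minimiser. If $f_k\in\mathcal A_\lambda$ and $f_k\to f$, the corresponding minimisers are bounded. By lower semicontinuity, every weak limit point satisfies (S1). Thus $\mathcal A_\lambda$ is closed, and $f\mapsto u$ is weakly continuous on it, hence measurable.

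It suffices to prove
$$\gamma(\mathcal A_\lambda)\ge1-4\lambda\big(J(0)+\mathbb E\|f\|^2/\mu\big),\tag{S2}$$
since we may then take $\Lambda=\min\{j\ge1:f\in\mathcal A_{2/j}\}$. As $\mathbb E\|f\|^2\ge\|K\|$, we may assume $\lambda\|K\|\le\mu$.

Choose distinct points $v_1=0,v_2,\dots$ such that the pairs $(v_i,J(v_i))$ are dense in the graph of $J$ over $\{J<\infty\}$. Fix $k$. For $g\in H$, let $v(g)$ be the first minimiser among $v_1,\dots,v_k$ of
$$I_g(v)=J_g(v)-\tfrac\lambda2\|v\|_K^2.$$
The Borel sets $B_i=\{g:v(g)=v_i\}$ partition $H$. Since $I_g(v(g))\le J(0)$, Young's inequality gives
$$\|v(g)\|\le2N(g)/\mu,\qquad N(g)^2=\|g\|^2+\mu J(0).$$

Let $g\in B_i$ and $f=g+\lambda Kv_i$. Expanding the square gives, for $j\le k$,
$$J_f(v_j)-J_f(v_i)=I_g(v_j)-I_g(v_i)+\tfrac\lambda2\|v_j-v_i\|_K^2\ge\tfrac\lambda2\|v_j-v_i\|_K^2.\tag{S3}$$
So $v_i$ is the unique minimiser of $J_f$ among $v_1,\dots,v_k$. The translated sets $B_i+\lambda Kv_i$ are therefore disjoint. Denote their union by $U_k$. By (1) and $e^{-x}\ge1-x$,
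$$\gamma(U_k)\ge1-\int\Big(\lambda\|g-\bar f\|\,\|v(g)\|+\tfrac{\lambda\mu}2\|v(g)\|^2\Big)\gamma(dg)\ge1-\frac{4\lambda}\mu\int N^2\,d\gamma.$$
The right side is that of (S2). If $\{J<\infty\}$ is finite, we are done.

Otherwise, the same lower bound holds for the set of $f$ lying in infinitely many $U_k$. For such $f$, the minimisers in (S3) form a bounded sequence. Let $u$ be a weak limit point. Lower semicontinuity gives (S1) for each $v=v_j$, and density gives it for all $v$. Hence $f\in\mathcal A_\lambda$. ∎

## S2 Preliminary Estimates

Assumptions 1 and 2 hold from now on. For matrices $A,A'$ and a matrix or vector $B$, put
$$\varphi_A(B)=(1+|A|)^{p-2}|B|^2+|B|^p,\qquad\varrho(A,A')=(1+|A|+|A'|)^{p-2}|A-A'|^2.$$
The function $\varphi_A$ is a convex increasing function of $|B|$. It satisfies $\varphi_A\ge\Phi$ and $\varphi_A(tB)\le t^p\varphi_A(B)$ for $t\ge1$. Also
$$\varrho(A,A')\asymp\varphi_A(A'-A),\qquad\varrho(A,A'')\le C\varrho(A,A')+C\varrho(A',A'').\tag{S4}$$
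For the second inequality, bound the left side by $C(1+|A'|+t)^{p-2}t^2$, where $t=\max(|A-A'|,|A''-A'|)$.

For $F\in\{\Phi,\Psi\}$, write $F_A(B)=F(A+B)-F(A)-DF(A):B$. The eigenvalues of $D^2\Phi(A)$ are comparable to $(1+|A|)^{p-2}$. Taylor's formula and Assumption 2 therefore give, uniformly in $A$,
$$\Phi_A\asymp\varphi_A,\qquad|\Psi_A|\le C\varphi_A,\qquad\int\Psi_A(\nabla\zeta)\ge c\int\varphi_A(\nabla\zeta).\tag{S5}$$
By density, the last inequality holds for all compactly supported $\zeta\in W^{1,p}(\mathbb R^d;\mathbb R^n)$.

From $\Psi_A(B)=\int_0^1[D\Psi(A+tB)-D\Psi(A)]:B\,dt$ we get
$$|\Psi_A(B)-\Psi_{A'}(B)|\le C(1+|A|+|A'|+|B|)^{p-2}|A-A'|\,|B|.\tag{S6}$$
For every $\delta>0$, we can thus change the base point as follows:
$$\begin{aligned}\varphi_A(B)&\le C\varphi_{A'}(B)+C\varrho(A,A'),\\|\Psi_A(B)-\Psi_{A'}(B)|&\le\delta\varphi_{A'}(B)+C_\delta\varrho(A,A').\end{aligned}\tag{S7}$$
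In the first line, the first term suffices if $|A-A'|\le|B|$, and the second suffices otherwise. The second line follows from (S6) in the same way, comparing $|A-A'|$ with a small multiple of $|B|$.

Let $u$ be any minimiser for a load $f\in H$. By coercivity and Poincaré's inequality,
$$J_f(v)\le R(0)+1\quad\Longrightarrow\quad\int\Phi(\nabla v)\le CM^2\ \text{ and }\ \|v\|_X\le CM.\tag{S8}$$
This applies to $u$, to $u_h$, and to the maps $v$ in Theorem 2. In particular, $f_u=f-R'(u)$ satisfies $\|f_u\|\le CM$. The Euler–Lagrange equation gives, for $w\in X$,
$$\Big|\mathcal E(u+w)-\int\Psi_{\nabla u}(\nabla w)\Big|\le\tfrac L2\|w\|^2,\qquad\text{so}\qquad\mathcal E(u+w)\le C\int\varphi_{\nabla u}(\nabla w).\tag{S9}$$

Let $Q=Q(x,r)$ be the open axis-parallel cube with centre $x\in\mathbb R^d$ and side $r$, and let $tQ=Q(x,tr)$. Since $D$ is bounded and Lipschitz,
$$\tfrac12Q\not\subset D\quad\Longrightarrow\quad Q\setminus D\text{ contains a ball of radius }cr.\tag{S10}$$
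Let $A_Q$ be the mean of $\nabla u$ on $Q$. Let $a_Q$ be the affine map with gradient $A_Q$ and the same mean on $Q$ as $u$. Define
$$e(Q)=\int_Q\big[\Phi(\nabla u)-\Phi(A_Q)\big],\qquad G(r)=r^{-d}\int_{\mathbb R^d}e(Q(x,r))\,dx.$$
For every matrix $A$,
$$\int_Q\Phi_A(\nabla u-A)=e(Q)+|Q|\,\Phi_A(A_Q-A).\tag{S11}$$
Taking $A=A_Q$ shows that $e(Q)\asymp\int_Q\varrho(\nabla u,A_Q)$. Also $0\le G(r)\le CM^2$ by (S8).

Divide $Q$ into $k^d$ congruent cubes $Q'$. Applying (S11) on each of them with $A=A_Q$ gives
$$g_k(Q):=\sum_{Q'}|Q'|\,\Phi_{A_Q}(A_{Q'}-A_Q)=e(Q)-\sum_{Q'}e(Q').$$
Integrating over the centre of $Q$, we obtain, for every positive integer $k$,
$$G(r)-G(r/k)=r^{-d}\int_{\mathbb R^d}g_k(Q(x,r))\,dx\ge0.\tag{S12}$$

## S3 Proof of Theorem 1

The first lemma is the Caccioppoli inequality of [9], in a form which also holds for cubes crossing the boundary.

**Lemma 1.** *For every cube $Q$ of side $r\le1$,*
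$$e(\tfrac14Q)\le C\int_Q\varphi_{A_Q}\Big(\frac{u-a_Q}r\Big)+Cr^2\int_Q|f_u|^2.\qquad ♦$$

*Proof.* Let $a=a_Q$ if $\frac12Q\subset D$, and $a=0$ otherwise. Put $A=\nabla a$ and $w=u-a$. For $\frac14\le\sigma<t\le\frac12$, choose a cutoff $\chi\in C_c^\infty(tQ)$ which equals one on $\sigma Q$, with $|\nabla\chi|\le C/((t-\sigma)r)$. In both cases $\zeta=\chi w\in X$. The inequality $J_f(u)\le J_f(u-\zeta)$ gives
$$\int_{tQ}\Psi_A(\nabla w)\le\int_{tQ}\Psi_A(\nabla w-\nabla\zeta)+\langle f_u,\zeta\rangle+C\|\zeta\|^2.$$
Hence, by (S5),
$$c\int\varphi_A(\nabla\zeta)\le\int_{tQ}\big[\Psi_A(\nabla\zeta)-\Psi_A(\nabla w)+\Psi_A(\nabla w-\nabla\zeta)\big]+\langle f_u,\zeta\rangle+C\|\zeta\|^2.$$
The bracket vanishes on $\sigma Q$. Elsewhere it is at most $C\varphi_A(\nabla w)+C(t-\sigma)^{-p}\varphi_A(w/r)$. Moreover, $\|\zeta\|^2\le\int_Q\varphi_A(w/r)$, and the Poincaré and Young inequalities give
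$$\langle f_u,\zeta\rangle\le\tfrac c2\int|\nabla\zeta|^2+Cr^2\int_Q|f_u|^2.$$
Put $Z(t)=\int_{tQ}\varphi_A(\nabla w)$ and $P=\int_Q\varphi_A(w/r)+r^2\int_Q|f_u|^2$. We have shown that
$$Z(\sigma)\le C\big(Z(t)-Z(\sigma)\big)+C(t-\sigma)^{-p}P.$$
So $Z(\sigma)\le\vartheta Z(t)+(t-\sigma)^{-p}P$, where $\vartheta=C/(C+1)$. Iterate along $t_j=\frac12-\frac14\lambda^j$, with $\vartheta<\lambda^p<1$, to get $Z(\frac14)\le CP$. By (S11), $e(\frac14Q)\le CP$. This is the claim when $a=a_Q$.

In the other case, $u$ vanishes on the ball in (S10). Equivalence of norms on affine maps then gives $\|a_Q\|_{L^b(Q)}\le C\|u-a_Q\|_{L^b(Q)}$ for $b\in\{2,p\}$. Thus $\int_Q\Phi(u/r)\le C\int_Q\Phi((u-a_Q)/r)$. The claim follows from $\varphi_0=\Phi\le\varphi_{A_Q}$. ∎

**Lemma 2.** *For every $\delta>0$ there is $k\in\{4,8,16,\dots\}$ with the following property. Let $Q$ have side $r$, let $b\in\{2,p\}$, and let $w\in W^{1,b}(Q;\mathbb R^n)$ have mean zero. Then*
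$$\int_Q|w/r|^b\le\delta\int_Q|\nabla w|^b+k\int_Q|P_k\nabla w|^b,$$
*where $P_k$ averages over each of the $k^d$ congruent subcubes.* ♦

*Proof.* By scaling, take $r=1$. The right side increases along powers of two, so we may treat each $b$ separately. If the claim fails, there are $w_k$ of mean zero with $\|w_k\|_{L^b}=1$, bounded gradients, and $P_k\nabla w_k\to0$ in $L^b$. A subsequence converges weakly in $W^{1,b}$ and strongly in $L^b$ to some $w$. Every dyadic average of $\nabla w$ vanishes. So $w=0$, contradicting $\|w\|_{L^b}=1$. ∎

**Lemma 3.** *There is $s\in(0,1]$ such that, for all $r>0$ and $y\in\mathbb R^d$,*
$$G(r)\le CM^2r^{2s},\qquad\int_{\mathbb R^d}\varrho\big(\nabla u(x),\nabla u(x+y)\big)\,dx\le CM^2|y|^{2s}.\qquad ♦$$

*Proof.* Let $r\le1$, and apply Lemma 2 to $u-a_Q$. Multiply the inequality for $b=2$ by $(1+|A_Q|)^{p-2}$ and add the one for $b=p$. Lemma 1 then gives
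$$e(\tfrac14Q)\le C\delta\,e(Q)+Ck\,g_k(Q)+Cr^2\int_Q|f_u|^2,$$
with $C$ independent of $\delta$ and $k$. Integrate over the centre and use (S12):
$$G(r/k)\le G(r/4)\le C\delta\,G(r)+Ck\big(G(r)-G(r/k)\big)+CM^2r^2.$$
Fix $\delta$ with $C\delta=\frac12$, which also fixes $k$. Rearranging gives
$$G(r/k)\le\vartheta G(r)+CM^2r^2,\qquad\vartheta=\frac{Ck+1/2}{Ck+1}<1.$$
Choose $s\in(0,1]$ with $\vartheta k^{2s}<1$. The function $T(r)=r^{-2s}G(r)$ is at most $CM^2$ for $r\ge1/k$. For $r\le1$, it satisfies $T(r/k)\le\vartheta k^{2s}T(r)+CM^2$. Iteration proves the first bound.

For the second, take $r=2|y|$. The set of centres $z$ for which $Q=Q(z,r)$ contains both $x$ and $x+y$ has measure at least $(r/2)^d$. For each such cube, apply (S4) with intermediate matrix $A_Q$. Integrating in $z$ and $x$ bounds the required integral by $CG(r)$. ∎

*Proof of Theorem 1.* Let $\eta_h$ be a standard mollifier supported in the ball of radius $h$. Put $\tilde u=u*\eta_h$ and $\chi=\min(1,\operatorname{dist}(\cdot,D^c)/h)$. Let $v_h\in V_h$ be the nodal interpolant of $\chi\tilde u$. By shape regularity, nodal interpolation increases the Lipschitz constant on an element by at most a fixed factor.

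Let $x$ be interior to an element $T$, and put $Q=Q(x,8h)$. We claim that, for every matrix $A$,
$$|\nabla v_h(x)-A|\le\frac C{|Q|}\int_Q|\nabla u-A|.\tag{S13}$$
If $\operatorname{dist}(x,D^c)\ge2h$, then $\chi=1$ on $T$. Interpolation preserves affine maps, so the left side is at most $C\sup_T|\nabla\tilde u-A|$. This gives (S13).

Otherwise (S10) applies, and $u$ vanishes on a ball in $Q$ of radius $ch$. Hence $|A|\le C|Q|^{-1}\int_Q|\nabla u-A|$. Poincaré's inequality also gives
$$|\nabla v_h(x)|\le C\sup_T\big(|\nabla\tilde u|+|\tilde u|/h\big)\le\frac C{|Q|}\int_Q|\nabla u|.$$
These two bounds prove (S13) in this case too.

Now take $A=\nabla u(x)$. By Jensen's inequality, (S4) and Lemma 3,
$$\int_D\varphi_{\nabla u}(\nabla v_h-\nabla u)\le\frac C{h^d}\int_{Q(0,8h)}\int_D\varrho\big(\nabla u(x),\nabla u(x+y)\big)\,dx\,dy\le CM^2h^{2s}.$$
Since $\mathcal E(u_h)\le\mathcal E(v_h)$, (S9) completes the proof. ∎

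## S4 Proofs of Theorems 2–4

**Lemma 4.** *For all $w\in X$ and $0<r\le1$,*
$$\int\Phi(\nabla w)\le C\Big(\mathcal E(u+w)+G(r)+\int\varphi_{\nabla u}(w/r)\Big).\qquad ♦$$

*Proof.* Let $Q$ have side $r$, let $0<\delta<\frac12$, and put $Q^\delta=Q\setminus(1-\delta)Q$. Choose a cutoff $\chi\in C_c^\infty(Q)$ which equals one on $(1-\delta)Q$, with $|\nabla\chi|\le C/(\delta r)$. Applying (S5) to $\chi w$ gives, for every matrix $A$,
$$c\int_Q\varphi_A(\nabla w)\le\int_Q\Psi_A(\nabla w)+C\int_{Q^\delta}\varphi_A(\nabla w)+C_\delta\int_Q\varphi_A(w/r).\tag{S14}$$
Here $c$ and $C$ do not depend on $\delta$. Take $A=A_Q$, and use (S7) to replace $A_Q$ by $\nabla u(x)$ in each integrand:
$$\begin{aligned}(c-\delta)\int_Q\varphi_{\nabla u}(\nabla w)\le{}&\int_Q\Psi_{\nabla u}(\nabla w)+C\int_{Q^\delta}\varphi_{\nabla u}(\nabla w)\\&+C_\delta\int_Q\varphi_{\nabla u}(w/r)+C_\delta e(Q).\end{aligned}$$
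Integrate over the centre and divide by $r^d$. Since $|Q^\delta|\le d\delta|Q|$, the second term on the right contributes at most $C\delta\int\varphi_{\nabla u}(\nabla w)$. For small fixed $\delta$, it is absorbed on the left. Now use (S9) and $\Phi\le\varphi_{\nabla u}$. ∎

*Proof of Theorem 2.* Put $w=v-u$. Theorem 1, (3) and (S8) give
$$\mathcal E(v)\le CM^2h^{2s},\qquad\|w\|_K\le C\Lambda^{1/2}Mh^s,\qquad\|w\|_X\le CM.$$
For $0<\tau\le1$, we have $\|\eta_\tau\|_{H^m}\le C\tau^{-m-d/2}$. So Assumption 4 gives
$$\|w\|_{L^p}\le\|w-w*\eta_\tau\|_{L^p}+C\|w*\eta_\tau\|_{L^\infty}\le C\tau\|w\|_X+C\tau^{-m-d/2}\|w\|_K.$$
Take $\tau=h^\sigma$ with $\sigma=s/(m+1+d/2)$. Then $\|w\|_{L^p}\le C\Lambda^{1/2}Mh^\sigma$.

By Hölder's inequality and (S8), for $r\le1$,
$$\int\varphi_{\nabla u}(w/r)\le Cr^{-p}M^{p-2}\|w\|_{L^p}^2.$$
Lemmas 3 and 4 now yield
$$\|w\|_X^p\le C\Lambda M^p\big(h^{2s}+r^{2s}+r^{-p}h^{2\sigma}\big).$$
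Choose $r=h^{2\sigma/(p+2s)}$, which lies in $[h,1]$. The bracket is then at most $3r^{2s}=3h^{p\beta}$. ∎

The next lemma passes from solutions to measures.

**Lemma 5.** *Let Assumptions 3 and 5 hold. Suppose that $\mathbb E[M^b\|u-u_h\|_Y]\le C_b\delta_h$ for every $b\ge0$, where $\delta_h$ is deterministic. Then*
$$W_q^Y(\nu_\star,\nu_h)^q+W_q^Y(\tilde\nu_\star,\tilde\nu_h)^q\le C_q\delta_h.\qquad ♦$$

*Proof.* The prior is the case $S=0$, so we consider the posterior. The likelihood $\ell(v)=\exp(-|\mathbf y-S(v)|^2/2\epsilon^2)$ is bounded by one and Lipschitz on $Y$. By (S8), both $\mathbb E\ell(u)$ and $\mathbb E\ell(u_h)$ are at least $\mathbb Ee^{-CM^2}>0$. Hence the densities $\rho=\ell(u)/\mathbb E\ell(u)$ and $\rho_h=\ell(u_h)/\mathbb E\ell(u_h)$ satisfy
$$\rho\le C,\qquad|\rho-\rho_h|\le C\big(\|u-u_h\|_Y+\delta_h\big).$$
The posteriors are the images of $\rho\gamma$ under $u$ and of $\rho_h\gamma$ under $u_h$. Couple the two laws of the load identically on their common part $\min(\rho,\rho_h)\gamma$, and arbitrarily on the remainder. Using (S8) again,
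$$W_q^Y(\tilde\nu_\star,\tilde\nu_h)^q\le C_q\,\mathbb E\big[M^{q-1}\|u-u_h\|_Y\big]+C_q\,\mathbb E\big[M^q|\rho-\rho_h|\big]\le C_q\delta_h.\qquad ∎$$

*Proof of Theorem 3.* By (4), $\mathbb E\Lambda^{3/4}<\infty$. Also $\Lambda^{1/p}\le\Lambda^{1/2}$, and $M$ has all moments. Theorem 2 and Hölder's inequality therefore give $\mathbb E[M^b\|u-u_h\|_X]\le C_bh^\beta$. Apply Lemma 5. ∎

*Proof of Theorem 4.* Fix $f$ such that (3) holds and $u\in C^1(\overline D)$. In this proof, constants may depend on $f$. On the range of $\nabla u$ we have $\varphi_A\asymp\Phi$. Given $\delta>0$, there is $r\in(0,1]$ such that
$$|\Psi_{\nabla u(x)}(B)-\Psi_{\nabla u(x')}(B)|\le\delta\Phi(B)$$
whenever $x,x'\in D$ lie in a common cube of side $r$. For $|B|\le1$, this follows from uniform continuity of $D^2\Psi$ on compact sets. For $|B|\ge1$, it follows from (S6).

For each such cube $Q$ meeting $D$, apply (S14) with $A=\nabla u(x')$ for some $x'\in Q\cap D$. Since $w=0$ outside $D$, we obtain, for all cubes of side $r$,
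$$(c-\delta)\int_Q\Phi(\nabla w)\le\int_Q\Psi_{\nabla u}(\nabla w)+C\int_{Q^\delta}\Phi(\nabla w)+C_\delta\int_Q\Phi(w/r).$$
Integrate over the centre, fix $\delta$ small, and use (S9). This gives
$$\int\Phi(\nabla w)\le C\mathcal E(u+w)+C\int\Phi(w).$$
For $b\in\{2,p\}$, the embedding $W_0^{1,b}\subset L^b$ is compact, and $\|\cdot\|_K$ is a continuous norm on $L^b$. By Ehrling's lemma, $\|w\|_{L^b}\le\delta'\|\nabla w\|_{L^b}+C_{\delta'}\|w\|_K$ for every $\delta'>0$. Therefore
$$\int\Phi(\nabla w)\le C\big(\mathcal E(u+w)+\|w\|_K^2+\|w\|_K^p\big).$$
Take $w=u_h-u$. By (S8) and (3), the right side is at most $C\mathcal E(u_h)$. For every $v\in V_h$, (S9) gives $\mathcal E(u_h)\le\mathcal E(v)\le C\int\Phi(\nabla v-\nabla u)$. For the last assertion, take $v$ to be the nodal interpolant of $u$. ∎

## S5 Proof of Theorem 5

Let $\Pi_h$ be the Ritz projection onto $V_h$. Since $D$ is convex, elliptic regularity [14, Theorem 3.2.1.2] and the standard finite element estimates [4] give
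$$\|v-\Pi_hv\|+h\|\nabla(v-\Pi_hv)\|\le Ch^2\|\Delta v\|\tag{S15}$$
for $v\in X$ with $\Delta v\in H$. Put $\delta=h^2M$.

*Step 1: an improved energy bound.* Let $\hat u\in X$ solve $-\Delta\hat u=f-R'(u_h)$. The discrete Euler–Lagrange equation says that $u_h=\Pi_h\hat u$. Put
$$z=u-\Pi_hu,\qquad\hat z=\hat u-u_h,\qquad w=\hat u-u.$$
By (S15), $\|z\|+\|\hat z\|\le C\delta$. Expanding the energy and using the equations for $u$ and $\hat u$, we find
$$\begin{aligned}J_f(\Pi_hu)-J_f(u)&=\tfrac12\|\nabla z\|^2+\big[R(u-z)-R(u)+\langle R'(u),z\rangle\big],\\J_f(u_h)-J_f(\hat u)&=\tfrac12\|\nabla\hat z\|^2+\big[R(u_h)-R(u_h+\hat z)+\langle R'(u_h),\hat z\rangle\big].\end{aligned}$$
Both brackets are at most $C\delta^2$ in absolute value. Since $J_f(u_h)\le J_f(\Pi_hu)$,
$$\mathcal E(\hat u)\le\tfrac12\|\nabla(z-\hat z)\|\,\|\nabla(z+\hat z)\|+C\delta^2.$$
Now $\|\Delta w\|\le L\|u-u_h\|\le C(\|w\|+\delta)$. By (S15), the two norms are at most $Ch(\|w\|+\delta)$ and $ChM$. Thus
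$$\mathcal E(\hat u)\le C\big(\delta\|w\|+\delta^2\big).\tag{S16}$$

*Step 2: reduction to finitely many directions.* Let $(e_j)$ be an orthonormal basis of eigenvectors of $K$. Since $X\subset H$ is compact, there are numbers $\theta_k\to0$ such that $\sum_{j>k}\langle e_j,v\rangle^2\le\theta_k\|\nabla v\|^2$ for all $v\in X$. By (S9), $\|\nabla w\|^2\le2\mathcal E(\hat u)+L\|w\|^2$. Fix $k$ with $\theta_kL\le\frac12$. Then (S16) and Young's inequality give
$$\|w\|\le C\delta+C\sum_{j\le k}|\langle e_j,w\rangle|.\tag{S17}$$

The function $J^*(g)=-\min_XJ_g$ is convex. For $t>0$ and $v\in X$,
$$J^*(f\pm te_j)\ge J^*(f)-\mathcal E(v)\pm t\langle e_j,v\rangle.$$
Use $v=\hat u$ for one sign and $v=u$ for the other, and add. This gives
$$t\,|\langle e_j,w\rangle|\le\mathcal E(\hat u)+\Delta_j,\qquad\Delta_j=J^*(f+te_j)+J^*(f-te_j)-2J^*(f).$$
Take $t=C_1\delta$ with $C_1$ a sufficiently large constant. Substitute into (S17), use (S16), and absorb $\|w\|$:
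$$\|u-u_h\|\le Ch^2M+C\sum_{j\le k}\Delta_j/t.\tag{S18}$$

*Step 3: averaging.* Let $b\ge0$. Fix $j\le k$ and write $f=f^\perp+xe_j$, where $x=\langle f,e_j\rangle$. The variable $x$ is independent of $f^\perp$ and has a Gaussian density $g$.

Condition on $f^\perp$. Let the measure $\pi$ be the second derivative of the convex function $y\mapsto J^*(f^\perp+ye_j)$. Then $\Delta_j/t\le\pi([x-t,x+t])$. Put $N(y)=1+\|f^\perp\|+|y|$. By (S8), the slopes of this convex function at $y$ are bounded in absolute value by $CN(y)$. Hence $\pi([i,i+1])\le CN(i)$ for $i\in\mathbb Z$.

Recall that $t=C_1h^2M$ depends on $x$. If $|x-y|\le t\le1$, then $M\le2N(y)$, and so $|x-y|\le Ch^2N(y)$. By Fubini's theorem and the Gaussian decay of $g$,
$$\begin{aligned}\int_{\{t\le1\}}M^b\,\pi([x-t,x+t])\,g(x)\,dx&\le C_bh^2\int N(y)^{b+1}\sup_{|x-y|\le1}g(x)\,\pi(dy)\\&\le C_bh^2\big(1+\|f^\perp\|\big)^{b+2}.\end{aligned}$$
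On $\{t>1\}$, we simply use $\|u-u_h\|\le CM\le CMt\le Ch^2M^2$. Together with (S18), these bounds give
$$\mathbb E\big[M^b\|u-u_h\|\big]\le C_bh^2.$$
The case $b=0$ is the first assertion of the theorem, and Lemma 5 gives the second. ∎
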